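\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\exc}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{When the Kolmogorov-Donoho Exponent Determines the Minimax Classification Rate: Invariant Function Classes and Optimality of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine minimax classification rates with invariance in place of smoothness. Let the regression function range over a convex symmetric class that is invariant under translations of the torus, rotations of the sphere, or any transitive compact group. If its $L^2$ entropy numbers have order $k^{-\gamma}$ with $\gamma>1/2$, the minimax excess risk has exact order $n^{-\gamma/(2\gamma+1)}$. For classes that admit a cutoff function, and under Tsybakov noise with parameter $\alpha$, the Kolmogorov-Donoho exponent $\gamma$ determines the minimax exponent if and only if $\alpha=0$ and $\gamma\ge1/2$, or $0<\alpha\le1$ and $\gamma\ge1$. In this range, ReLU network classifiers are minimax optimal for every such class that networks approximate well. The proofs rest on a general form of the Birman-Solomyak theorem: for any invariant convex symmetric class, an entropy bound $k^{-\gamma}$ in $L^1$ implies the same bound in $L^p$ whenever $2\le p<\infty$ and $\gamma>1-1/p$, with no logarithmic loss.
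\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair with $Y\in\{-1,1\}$, marginal $X\sim\mu$, and regression function $f(x)=\Ex[Y|X=x]$. From $n$ independent copies of the pair, one wants a classifier $g$ with small excess risk
\begin{align}\label{excess}
\exc(g)=P(g(X)\ne Y)-P(\sgn f(X)\neq Y)=\frac12\int(|f|-fg)\,d\mu .
\end{align}
If $f$ is known to lie in a class $\F$, how fast can this risk tend to zero?

For the estimation of $f$ in $L^2$, metric entropy answers the analogous question in great generality \cite{YB99,PN24}. For classification, entropy gives upper bounds, but a class can be large while its signs are easy to learn. Yang \cite{Yan99} gave a sufficient condition for the two problems to have the same rate, and verified it for Besov, Lipschitz and bounded variation classes. Under the Tsybakov noise condition, Audibert and Tsybakov \cite{AT07} derived upper bounds from $L^p$ entropy and matching lower bounds for H\"older classes; see also \cite{KTTPK14}. Such lower bounds are usually obtained by placing many disjoint bumps inside $\F$, which requires a concrete description of the class.

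Ko and Huo \cite{KH24} proposed to describe $\F$ only through its Kolmogorov-Donoho exponent $\gamma^*$, which records how many bits are needed to encode its members in $L^2$. They asked for which classes neural network classifiers are minimax optimal. Their criterion involves the minimax exponent $m^*$ itself, and they apply it to H\"older and Besov balls, where $m^*$ was already known. This leaves open what $m^*$ is in general, and whether it depends on the class only through $\gamma^*$.

For arbitrary classes it does not (Appendix \ref{app:discussion}). But most classes of interest share two features that have nothing to do with smoothness: they are unit balls of norms, and the norm treats all locations alike. \textbf{We prove that these two features suffice when $\gamma^*\geq1/2$.} Without a noise condition we obtain $m^*=\gamma^*/(2\gamma^*+1)$. When the entropy decays regularly and $\gamma^*>1/2$, we obtain the minimax risk up to constants. For noise parameter $\alpha$, and classes that admit a cutoff function, \textbf{we find exactly the pairs $(\gamma^*,\alpha)$ that determine $m^*$}. They are
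\begin{align}\label{rigid}
\alpha=0\text{ and }\gamma^*\ge\tfrac12,\qquad\text{or}\qquad 0<\alpha\le1\text{ and }\gamma^*\ge1 .
\end{align}
In this range, optimality of neural networks follows from their approximation rate alone.

The statistical results come from two facts about function spaces. Birman and Solomyak \cite{BS67} showed that a Sobolev ball has entropy of the same order in every $L^p$ into which it embeds compactly. Similar results were later proved for particular families, such as Besov spaces \cite{ET96}, spaces of mixed smoothness \cite{DTU18}, and multiplier classes on homogeneous spaces \cite{KT12}. \textbf{Our first fact is that the Birman-Solomyak phenomenon follows from convexity and invariance alone.} The second is that an invariant class approximately contains a stationary Gaussian field as large as its entropy allows. This field replaces the bumps in the lower bound. To our knowledge, neither fact was known at this level of generality.

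Our tools come from the local theory of Banach spaces. We use Pisier's method for isolating the linear part of a function on Gauss space, and a duality argument in the spirit of the $\ell$-position of Figiel and Tomczak-Jaegermann; see \cite{Pis89} for both. Reducing the Gaussian width of a convex set by removing a subspace goes back to Milman and Pisier \cite{MP87}, and the principle that invariance improves mapping properties goes back to Stein \cite{Ste61}. The new step is to carry out the duality among operators that commute with the group. The Gaussian vectors that arise then have the same variance at every point, so their $L^1$, $L^2$ and $L^p$ norms are comparable.

\subsection{Organization}
Section \ref{sec:prelim} contains the definitions. Section \ref{sec:entropy} states the results on invariant classes. Section \ref{sec:rates} states the results on classification and gives two examples. Appendix \ref{app:discussion} discusses the hypotheses, and Appendix \ref{app:proofs} contains the proofs.

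\section{Preliminaries}\label{sec:prelim}

Throughout, a compact metrizable group $\Gamma$ acts continuously and transitively on a compact metric space $\X$, and $\sigma$ is the invariant probability measure. The main cases are the torus $[0,1)^d$ with translations modulo $1$ and the sphere with rotations. For $\tau\in\Gamma$ we write $(\tau f)(x)=f(\tau^{-1}x)$.

\begin{definition}
An \textbf{invariant class} is a nonempty closed convex set $\F\subset L^1(\sigma)$ with $-\F=\F$ and $\tau\F=\F$ for all $\tau\in\Gamma$. It is an \textbf{invariant model} if, in addition, its members take values in $[-1,1]$. It is \textbf{local} if $\chi\F\subset\F$ for some measurable $\chi:\X\to[0,1]$ that equals a positive constant on a set of positive measure and satisfies $\chi\cdot\tau\chi=0$ for some $\tau\in\Gamma$.
\end{definition}

On the torus or the sphere, the unit ball of an invariant norm is local whenever multiplication by smooth functions is bounded in that norm. Locality will be needed only for lower bounds with $\alpha>0$.

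\subsection{Notations}
We write $L^p=L^p(\sigma)$, with norm $\norm{\cdot}_p$, and $\mathbb B$ for the unit ball of $L^2$. A \textbf{harmonic space} is a finite-dimensional $\Gamma$-invariant space $E$ of continuous functions, with the $L^2$ inner product. We denote its orthogonal projection by $P_E$ and a standard Gaussian vector in $E$ by $G_E$. The positive constants $c,C$ may change from line to line, and $u_k\asymp v_k$ means $cv_k\le u_k\le Cv_k$. We set $\sgn0=1$.

\subsection{Neural networks}
In statements about networks, $\X$ is $[0,1)^d$ or the unit sphere of $\mathbb R^d$. A ReLU network alternates affine maps with the coordinatewise activation $\varrho(t)=\max\{t,0\}$ and has one real output, whose sign is its classifier. Let $\mathcal{NN}(M)$ be the set of networks with rational weights and biases, at most $M$ of them nonzero, and at most $\exp\sqrt{\log M}$ layers. This depth eventually exceeds every polynomial in $\log M$.

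\subsection{Kolmogorov-Donoho approximation theory}
For $k\ge1$, the entropy number $e_k(\F,L^p)$ is the infimum of the radii $\epsilon$ for which $2^{k-1}$ balls of radius $\epsilon$ in $L^p$ cover $\F$. The following is equivalent to the definition by encoders and decoders in \cite{EPGB21,KH24}.

\begin{definition}
The \textbf{Kolmogorov-Donoho exponent} of $\F$ is
\[\gamma^*(\F)=\sup\{\gamma: e_k(\F,L^2)=O(k^{-\gamma})\}.\]
\end{definition}

\begin{definition}
The \textbf{network exponent} $\gamma_{\mathcal N}(\F,p)$ is the supremum of all $\gamma$ such that
\[\sup_{f\in\F}\ \inf_{\Phi\in\mathcal{NN}(M)}\norm{f-\Phi}_p=O(M^{-\gamma}).\]
\end{definition}

A class that is optimally representable by neural networks in the sense of \cite{EPGB21,KH24} satisfies $\gamma_{\mathcal N}(\F,2)\ge\gamma^*(\F)$. Exponents ignore logarithms, so we also use a finer scale.

\begin{definition}
A positive nonincreasing sequence $\psi$ is a \textbf{rate of order $a$} if there are constants $B,\bar a$ such that
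\[B^{-1}(k/l)^{\bar a}\le\psi_l/\psi_k\le B(k/l)^a\qquad\text{for all }l\ge k\ge1 .\]
\end{definition}

For example, $k^{-\gamma}\log^b(k+1)$ is equivalent to a rate of order $a$ whenever $0<a<\gamma$.

\section{Entropy of invariant classes}\label{sec:entropy}

Our first theorem compares the entropy of an invariant class in different norms. It is proved in Appendix \ref{pf:entropy}.

\begin{theorem}\label{thm:entropy}
Let $2\le p<\infty$, and let $\psi$ be a rate of order $a>1-1/p$. Every invariant class $\F$ satisfies
\[\sup_{k\ge1}\frac{e_k(\F,L^p)}{\psi_k}\le C\,\sup_{k\ge1}\frac{e_k(\F,L^1)}{\psi_k},\]
where $C$ depends only on $p,a,\bar a,B$. If $a>1$, one can take $C=C'\sqrt p$ with $C'$ independent of $p$, and $L^p$ can be replaced by $L^p(\nu)$ for any probability measure $\nu\ll\sigma$.
\end{theorem}

\begin{remark}
The constant does not depend on the class, the group or the dimension. The term $k=1$ is already a Sobolev embedding: an invariant class with $e_k(\F,L^1)=O(k^{-a})$ is bounded in $L^p$. The threshold $1-1/p$ cannot be lowered. Indeed, the unit ball of $B^a_{1,\infty}$ on the circle has $L^1$ entropy numbers $O(k^{-a})$ and is unbounded in $L^p$ when $a<1-1/p$.
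\end{remark}

The second theorem produces the prior for our lower bounds. It is proved in Appendix \ref{pf:field}.

\begin{definition}
We say that $\F$ \textbf{carries a $(k,h,\zeta)$-field} if there are a harmonic space $E$ of dimension $N\ge k$ and a Borel map $F:E\to\F$ with finitely many values such that
\[\Ex\norm{F(G_E)-hG_E/\sqrt N}_2^2\le\zeta^2h^2 .\]
\end{definition}

For an invariant class, this property persists when $h$ is decreased.

\begin{theorem}\label{thm:field}
Let $\F$ be an invariant model and let $\zeta>0$.
\begin{itemize}
\item[(a)] Suppose $e_k(\F,L^2)\asymp\psi_k$ for a rate $\psi$ of order $a>1/2$. Then there is $c>0$ such that $\F$ carries a $(k,c\psi_k,\zeta)$-field for every $k$. Moreover, $e_k(\F,L^p)\asymp\psi_k$ for all $1\le p<\infty$ with $1-1/p<a$.
\item[(b)] If $1/2\le\gamma^*(\F)<a$, then $\F$ carries a $(k,k^{-a},\zeta)$-field for infinitely many $k$.
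\end{itemize}
\end{theorem}

\section{Rates of convergence}\label{sec:rates}

\subsection{Distributional assumptions}
Fix $\alpha\ge0$ and $D\ge1$.

\begin{assumption}[Tsybakov noise condition]\label{as1}
$\mu(|f|\le t)\le Dt^\alpha$ for all $t>0$.
\end{assumption}
\begin{assumption}\label{as2}
The marginal $\mu$ has a density bounded by $D$ with respect to $\sigma$.
\end{assumption}
\begin{assumption}\label{as3}
The regression function $f$ belongs to $\F$.
\end{assumption}

These are the assumptions of \cite{KH24}, except that Assumption \ref{as1} also counts the set $\{f=0\}$, as in \cite{Tsy04}. It is no restriction when $\alpha=0$. Define
\[\mathcal R_n=\inf_{\widehat g}\ \sup_P\ \Ex\,\exc(\widehat g),\]
where $\widehat g$ ranges over classifiers built from $n$ samples and $P$ over distributions satisfying the three assumptions. The \textbf{minimax exponent} $m^*(\F,\alpha)$ is the supremum of all $m$ such that $\mathcal R_n=O(n^{-m})$ for every $D$.

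\subsection{Convergence rates}
We begin with classes whose entropy decays regularly. The proof is in Appendix \ref{pf:rates}.

\begin{theorem}\label{thm:rates}
Let $\F$ be an invariant model with $e_k(\F,L^2)\asymp\psi_k$ for a rate $\psi$ of order $a$. Let $k_n$ be the least $k$ with $k\ge n\psi_k^{2+\alpha}$, and put $h_n=\psi_{k_n}$.
\begin{itemize}
\item[(a)] If $\alpha=0$ and $a>1/2$, then $\mathcal R_n\asymp h_n$ for every $D$.
\item[(b)] If $0<\alpha\le1$, $a>1$ and $\F$ is local, then for every sufficiently large $D$ and all $n\geq2$,
\[c\,h_n^{1+\alpha}\le\mathcal R_n\le C\big(h_n\sqrt{\log n}\big)^{1+\alpha}.\]
\end{itemize}
The upper bound in (b) holds for all $\alpha>0$ and does not need locality.
\end{theorem}

For $\psi_k=k^{-\gamma}$ we have $h_n^{1+\alpha}\asymp n^{-m_0}$, where
\[m_0=m_0(\gamma,\alpha)=\frac{(1+\alpha)\gamma}{(2+\alpha)\gamma+1}.\]
This is the exponent found in \cite{AT07} for H\"older classes of smoothness $\gamma d$ under their mild density assumption. Their general upper bound from $L^2$ entropy has exponent $2(1+\alpha)\gamma/((2+\alpha)(2\gamma+1))$, which is strictly smaller in case (b). Invariance therefore improves the upper bound as well as supplying the lower bound.

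The next theorem drops regularity and characterizes the range in which the exponent suffices. It is proved in Appendices \ref{pf:rates} and \ref{pf:sharp}.

\begin{theorem}\label{thm:phase}
Let $0<\gamma^*<\infty$ and $\alpha\ge0$.
\begin{itemize}
\item[(a)] If \eqref{rigid} holds, every invariant model $\F$ with exponent $\gamma^*$, assumed local when $\alpha>0$, satisfies $m^*(\F,\alpha)=m_0(\gamma^*,\alpha)$.
\item[(b)] If \eqref{rigid} fails, there are two local invariant models with exponent $\gamma^*$ and different minimax exponents.
\end{itemize}
\end{theorem}

\begin{remark}
The three thresholds have different causes. When $\gamma^*<1/2$, the $L^2$ entropy can come from narrow spikes that matter little for classification. When $\gamma^*<1$, a class can concentrate its complexity on the small set where the noise condition permits hard labels. When $\alpha>1$, the noise condition can force a gap in the marginal around the decision boundary, so that the inputs alone help to locate it. The first two counterexamples live on the circle. The third lives on a product of spheres, and we have not constructed one on the torus.
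\end{remark}

We now return to the question of \cite{KH24}. The proof is in Appendix \ref{pf:nn}.

\begin{theorem}\label{thm:nn}
Let $\F$ and $\alpha$ be as in Theorem \ref{thm:phase}(a).
\begin{itemize}
\item[(a)] Suppose $\gamma_{\mathcal N}(\F,p)\ge\gamma^*$ for $p=2$ if $\alpha=0$, and for all $p<\infty$ if $\alpha>0$. Let $M_n=\lceil n^{1/((2+\alpha)\gamma^*+1)}\rceil$. Then any empirical minimizer of the $0$-$1$ loss over $\mathcal{NN}(M_n)$ has expected excess risk at most $n^{-m^*+o(1)}$, uniformly under Assumptions \ref{as1}--\ref{as3}.
\item[(b)] Suppose only that $\gamma_{\mathcal N}(\F,2)>0$. Then the exponent $m^*$ is attained by minimizing the $0$-$1$ loss over a finite, data-independent set of ReLU networks with $n^{O(1)}$ weights. So are the upper bounds of Theorem \ref{thm:rates} when that theorem applies.
\end{itemize}
\end{theorem}

\begin{remark}
In particular, for $\alpha=0$, networks attain the minimax exponent on every optimally representable invariant model with $1/2\le\gamma^*<\infty$. No condition on $m^*$ has to be checked. The theorem makes no claim about the cost of finding the minimizer.
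\end{remark}

\subsection{Two examples}

\subsubsection{Weighted Fourier classes}
Choose any nonzero frequencies $\xi_1,\xi_2,\ldots\in\mathbb Z^d$, distinct up to sign, and let $1\le q<\infty$ and $r>1-1/q$. Let $\F$ consist of the real functions with spectrum in $\{\pm\xi_j\}$ and $\sum_j(j^r|\widehat f(\xi_j)|)^q\le c$. For small $c$, this is an invariant model. Its entropy numbers have order $k^{-\gamma}$, where $\gamma=r+1/q-1/2>1/2$ \cite{Car81}. Hence $\mathcal R_n\asymp n^{-\gamma/(2\gamma+1)}$ for $\alpha=0$, however the frequencies are placed. For lacunary frequencies the class contains no bumps at all. Listing all frequencies by length, with $q=1$ and $r=1/d$, gives the mean-zero periodic Barron class and the exact order $n^{-(d+2)/(4d+4)}$.

\subsubsection{Deep networks of bounded norm}
On the unit sphere of $\mathbb R^d$, $d\ge2$, let $\F_0=\{\langle w,x\rangle+b:|w|+|b|\le1\}$. Let $\F_L$ be the closed convex hull of $\{\pm\varrho\circ f:f\in\F_{L-1}\}$. These classes of arbitrarily wide networks, of the kind studied in \cite{EW20}, are invariant models. Their Gaussian complexity on $n$ points is $O(2^L/\sqrt n)$ by contraction, so Sudakov's inequality gives $\gamma^*(\F_L)\ge1/2$. For $L\ge1$ they contain a ball of sufficiently smooth functions, so $\gamma^*$ is finite. Thus $m^*(\F_L,0)=\gamma^*/(2\gamma^*+1)$ at every depth $L\geq1$, and empirical risk minimization over a suitable covering of $\F_L$ attains it. This conclusion does not require knowing the value of $\gamma^*$.

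\appendix

\section{Discussion on the role of invariance and convexity}\label{app:discussion}

Take disjoint arcs $I_j$ of the circle with lengths proportional to $j^{-1-2\gamma}$, and consider all functions $\sum_jc_j\mathbf 1_{I_j}$ with $|c_j|\le1$. This class is convex and symmetric. The arcs beyond the $k$th have total length of order $k^{-2\gamma}$, so the entropy exponent is $\gamma$ in $L^2$ and $2\gamma$ in $L^1$. Empirical risk minimization over an $L^1$ covering gives $m^*\ge2\gamma/(4\gamma+1)>m_0(\gamma,0)$. Thus invariance cannot be dropped.

The union of all translates of this class has the same two exponents, since a translation costs only $O(\log(1/\epsilon))$ bits at accuracy $\epsilon$. Thus convexity cannot be dropped. Symmetry is needed because the constant classifier is optimal on $(1+\F)/2$.

On the other hand, the upper bounds for $\alpha=0$ use only entropy, and lower bounds pass to larger classes. Theorem \ref{thm:rates}(a) therefore also holds for any class of regression functions on the cube that contains an invariant model with entropy of the same order.

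\section{Proofs}\label{app:proofs}

\subsection{Gaussian vectors and invariant classes}

Let $E$ be a harmonic space of dimension $N$, with orthonormal basis $(\varphi_i)$. The function $\sum_i\varphi_i^2$ is invariant, hence constant and equal to $N$. So $G_E(x)$ has variance $N$ at every $x$. For $q\ge2$ and any probability measure $\nu$, it follows that
\begin{align}\label{flat}
\Ex\norm{G_E}_1=\sqrt{2N/\pi},\qquad \Ex\norm{G_E}_{L^q(\nu)}\le\sqrt{qN},\qquad\norm{P_Ef}_2\le\sqrt N\norm f_1 .
\end{align}
The $L^1$ norm is $1$-Lipschitz on $E$. Anderson's inequality and Gaussian concentration therefore give, for all $z\in L^1$,
\begin{align}\label{smallball}
P\big(\norm{G_E-z}_1\le\sqrt{N/(2\pi)}\big)\le P\big(\norm{G_E}_1\le\sqrt{N/(2\pi)}\big)\le e^{-N/(4\pi)} .
\end{align}
For a symmetric set $S\subset E$, let $w(S)=\Ex\sup_{f\in S}\langle f,G_E\rangle$. This width does not increase under orthogonal projections. Sudakov's inequality and its dual \cite[Section 3.3]{LT91} state that, for all $m\ge1$ and any seminorm on $E$,
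\begin{align}\label{sudakov}
\sqrt m\,e_m(S,L^2)\le Cw(S),\qquad\sqrt m\,e_m(\mathbb B\cap E,\norm\cdot)\le C\,\Ex\norm{G_E}.
\end{align}

We next reduce to finite dimensions. Let $\F$ be an invariant class that is bounded in $L^1$. By the Peter-Weyl theorem, there is an approximate identity $(\kappa_j)$ of probability densities on $\Gamma$, each a finite sum of matrix coefficients. For $f\in\F$, the averages $\int\kappa_j(\tau)\tau f\,d\tau$ belong to $\F$, lie in harmonic spaces, and converge to $f$ in $L^1$. By Fatou's lemma, strict separation of a finite set in $L^p(\nu)$, $\nu\ll\sigma$, is inherited by these averages for large $j$. Hence
\begin{align}\label{reduce}
e_k(\F,L^p(\nu))\le2\sup_Ve_k(\F\cap V,L^p(\nu)),
\end{align}
where $V$ ranges over harmonic spaces.

Fix such a $V$, and put $K=\F\cap V$, $K_\delta=K\cap\delta\mathbb B$ and $G=G_V$. No constant below depends on $V$. A Borel map $\phi:V\to K_\delta$ defines an operator on $V$ by
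\[A_\phi v=\Ex[\phi(G)\langle G,v\rangle].\]
Let $\mathcal A_\delta$ be the convex set of those $A_\phi$ that commute with $\Gamma$. With $s_l$ denoting the $l$th largest singular value, taken to be zero for $l>\dim V$, define
\[\beta_l(\delta)=\sqrt l\,\sup_{A\in\mathcal A_\delta}s_l(A).\]
We show that large values of $\beta_l$ produce Gaussian fields, while small values produce coverings.

\begin{lemma}\label{lem:field}
Let $0<h<\beta_l(\delta)$, and let $r\geq1$ be an integer. There are a harmonic space $E\subset V$ of dimension $N\ge l$ and a Borel map $U:E\to2rK$ such that
\[\Ex\norm{U(G_E)-hG_E/\sqrt N}_2^2\le(r2^{-r}\delta)^2 .\]
\end{lemma}

\begin{proof}
Choose $A=A_\phi\in\mathcal A_\delta$ with $s_l(A)>h/\sqrt l$. Let $E$ be the sum of the eigenspaces of $AA^*$ with eigenvalue above $h^2/l$. It is invariant and has dimension $N\ge l$. Put $s=h/\sqrt N$. Then $Q=sA^*(AA^*|_E)^{-1}$ is a contraction from $E$ to $V$, and $AQv=sv$ for $v\in E$.

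Couple the Gaussian vectors by $G=QG_E+(I-QQ^*)^{1/2}G'$, with $G'$ independent and standard in $V$. Then $\Ex[G_E|G]=Q^*G$. The map $\widetilde\phi(G_E)=\Ex[\phi(G)|G_E]$ takes values in $K_\delta$, and
\[\Ex[\widetilde\phi(G_E)\langle G_E,v\rangle]=\Ex[\phi(G)\langle G,Qv\rangle]=sv .\]
Thus the Hermite expansion $\widetilde\phi=\sum_{j\ge0}\phi_j$ has linear term $\phi_1(y)=sy$. For $|t|\le1/2$, the Ornstein-Uhlenbeck average
\[\Ex\,\widetilde\phi\big(ty+\sqrt{1-t^2}\,G_E\big)=\sum_jt^j\phi_j(y)\]
takes values in $K$.

Bernstein's inequality gives $|q'(0)|\le2r\max_{|t|\le1/2}|q(t)|$ for polynomials $q$ of degree at most $r$. By the Hahn-Banach theorem, there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation at most $2r$, with $\int q\,d\omega=q'(0)$ for all such $q$. Integrating the averages against $\omega$ gives a map with values in $2rK$,
\[U=\phi_1+\sum_{j>r}c_j\phi_j,\qquad|c_j|\le2r2^{-j}\le r2^{-r}.\]
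The claim follows from orthogonality of the $\phi_j$ and $\Ex\|\widetilde\phi(G_E)\|_2^2\le\delta^2$.
\end{proof}

\begin{lemma}\label{lem:L1}
If $e_m(K,L^1)<\epsilon\le\delta$ and $l\ge9m$, then $\beta_l(\delta)\le C\epsilon\log(2\delta/\epsilon)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Choose $r\le C\log(2\delta/\epsilon)$ with $r2^{-r}\delta\le\epsilon$, and apply Lemma \ref{lem:field} to any $0<h<\beta_l(\delta)$. With probability at least $3/4$, the vector $hG_E/\sqrt N$ is within $L^1$ distance $2\epsilon$ of $2rK$. It then lies in one of $2^{m-1}$ fixed balls of radius $4r\epsilon$. One of these balls has probability at least $2^{-m}$, which exceeds $e^{-N/(4\pi)}$ because $N\ge9m$. By \eqref{smallball}, $h\le4\sqrt{2\pi}\,r\epsilon$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\theta>0$ and $\Sigma=\sum_l\min\{\theta,\beta_l(\delta)/\sqrt l\}$. There is a harmonic space $E\subset V$ with
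\[\dim E\le2\Sigma/\theta,\qquad w\big((I-P_E)K_\delta\big)\le2\Sigma .\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the compact convex set of symmetric operators $0\preceq T\preceq I$ on $V$ that commute with $\Gamma$. For $T\in\mathcal T$,
\[W(T):=\Ex\max_{f\in K_\delta}\langle f,TG\rangle=\sup_\phi\tr(A_\phi T)=\sup_{A\in\mathcal A_\delta}\tr(AT).\]
For the last equality, replace $\phi(y)$ by $\int\tau\phi(\tau^{-1}y)\,d\tau$. This keeps the values in $K_\delta$, preserves the trace, and makes $A_\phi$ commute with $\Gamma$.

Given $A\in\mathcal A_\delta$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(A+A^*)/2$. The Courant-Fischer formula gives $\lambda_l\le s_l(A)$. The spectral projection $T$ onto the eigenvalues below $\theta$ belongs to $\mathcal T$, and
\[\tr(AT)+\theta\tr(I-T)=\sum_l\min\{\theta,\lambda_l\}\le\Sigma .\]
The left side is affine in each of $A$ and $T$. The minimax theorem therefore gives a single $T\in\mathcal T$ with
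\[W(T)+\theta\tr(I-T)\le\Sigma .\]
Let $E$ be the spectral subspace of this $T$ for eigenvalues below $1/2$. It is invariant, and $\dim E\le2\tr(I-T)\le2\Sigma/\theta$. Since $T^2\succeq(I-P_E)/4$, the vector $TG$ is distributed as $(I-P_E)G/2$ plus an independent centered Gaussian vector. Jensen's inequality gives $w((I-P_E)K_\delta)\le2W(T)\le2\Sigma$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $2\le p<\infty$, $a>1-1/p$ and $\rho>0$. Suppose that $\delta\ge e_k(K,L^2)$ and that $\beta_l(\delta)\le\rho(k/l)^a$ for all $l\ge k$. Then, for every integer $t\ge1$ and every $f\in K_\delta$,
\[e_{C_1tk}(K,L^p)\le C_2(\rho+2^{-t}\delta),\qquad\norm f_2\le C_1\sqrt k\,(\rho+\norm f_1).\]
The integer $C_1$ depends only on $a$, and $C_2$ only on $a,p$. If $a>1$, the first bound holds in every $L^p(\nu)$ with $C_2=C(a)\sqrt p$.
\end{lemma}

\begin{proof}
For $j\ge0$, apply Lemma \ref{lem:dual} with $\theta_j=\rho2^{-ja}(2^jk)^{-1/2}$. Splitting the sum at $l=2^jk$ and using $a>1/2$ gives $\Sigma\le C2^jk\theta_j$. After adding to each space all its predecessors, we obtain harmonic spaces $E_0\subset E_1\subset\cdots\subset V$ with
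\begin{align}\label{chain}
\dim E_j\le C2^jk,\qquad w\big((I-P_{E_j})K_\delta\big)\le C\rho\sqrt k\,2^{-j(a-1/2)} .
\end{align}
The $L^2$ radius of a symmetric set is at most $\sqrt{\pi/2}$ times its width. The case $j=0$ and \eqref{flat} thus prove the second claim. The spaces $E_j$ eventually stabilize, and then contain $K_\delta$ by \eqref{chain}. With $P_j=P_{E_{j+1}}-P_{E_j}$, we have the finite decomposition
\[K_\delta\subset P_{E_0}K_\delta+\sum_jP_jK_\delta .\]

Choose $u$ with $1/2-1/p<u\le1/2$ and $u<a-1/2$. Define $q\in[p,\infty)$ by $1/p=(1-2u)/2+2u/q$. For a harmonic space $E$ of dimension $N$, \eqref{flat} and \eqref{sudakov} cover $\mathbb B\cap E$ by $2^{m-1}$ sets of $L^q$ diameter at most $C\sqrt{qN/m}$ and $L^2$ diameter at most $2$. H\"older's inequality gives
\begin{align}\label{ball}
e_m(\mathbb B\cap E,L^p)\le C(qN/m)^u .
\end{align}
If $a>1$, take $u=1/2$ and $q=p$. No interpolation is then needed, and \eqref{ball} holds in every $L^p(\nu)$.

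Put $m_j=\lceil k/(j+1)^2\rceil$. Cover $P_jK_\delta$ by $2^{m_j-1}$ Euclidean balls in $E_{j+1}$, using \eqref{sudakov} and \eqref{chain}. Then cover each ball using \eqref{ball} with $m=m_j$. This gives
\[e_{2m_j-1}(P_jK_\delta,L^p)\le Cq^u\rho\,(j+1)^2\,2^{-j(a-1/2-u)} .\]
The radii are summable and $\sum_j(2m_j-2)\le4k$. So $\sum_jP_jK_\delta$ is covered by $2^{4k}$ balls in $L^p$ of radius $Cq^u\rho$.

By volume comparison, $P_{E_0}K_\delta$ is covered by $(3\cdot2^t)^{\dim E_0}$ Euclidean balls of radius $2^{-t}\delta$. By \eqref{ball}, each is covered by $2^{k-1}$ balls in $L^p$ of radius $Cq^u2^{-t}\delta$. Finally, $K$ is covered by $2^{k-1}$ subsets of $L^2$ diameter at most $2\delta$, and each lies in a translate of $2K_\delta$. Combining these coverings proves the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}\label{pf:entropy}
\begin{proof}
By scaling, assume $e_k(\F,L^1)<\psi_k$ for all $k$. By \eqref{reduce}, it suffices to treat $K=\F\cap V$. The number
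\[M=\max\Big\{1,\ \sup_ke_k(K,L^2)/\psi_k\Big\}\]
is finite, because entropy numbers decay exponentially in finite dimensions. We bound it independently of $V$.

Fix $a'\in(1-1/p,a)$, taking $a'=(1+a)/2$ if $a>1$. For a given $k$, let $\delta=M\psi_k$. For $l\ge9k$, apply Lemma \ref{lem:L1} with $m=\lfloor l/9\rfloor$ and $\epsilon=\psi_m$. The two bounds on $\psi_m/\psi_k$ give
\begin{align}\label{beta}
\beta_l(\delta)\le C\psi_m\log(2M\psi_k/\psi_m)\le C\log(2M)\,\psi_k\,(k/l)^{a'} .
\end{align}
Use Lemma \ref{lem:cover} with $9k$ in place of $k$, and enlarge $C_1$. For $p'\in\{2,p\}$ and all $k,t\ge1$,
\begin{align}\label{recursion}
e_{C_1tk}(K,L^{p'})\le C\big(\log(2M)+2^{-t}M\big)\psi_k .
\end{align}
When $k=1$ we have $K_\delta=K$, and the second claim of that lemma gives
\[e_1(K,L^2)\le C\log(2M)\psi_1 .\]
Use this bound for $l<C_1t$, and use \eqref{recursion} with $k=\lfloor l/(C_1t)\rfloor$ otherwise. For all $l$ we get
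\[e_l(K,L^2)/\psi_l\le Ct^{\bar a}\big(\log(2M)+2^{-t}M\big).\]
Choose $t$ with $Ct^{\bar a}2^{-t}\le1/2$. Then $M\le C\log(2M)$, so $M\le C$.

Now \eqref{recursion} with $p'=p$ and $t=1$ gives $e_l(K,L^p)\le C\psi_l$ for $l\ge C_1$. A symmetric convex set covered by $J$ balls of radius $\epsilon$ has radius at most $J\epsilon$, as one sees on each segment $[-f,f]$. This handles $l<C_1$. When $a>1$, neither $C_1$ nor the bound on $M$ depends on $p$, so the last assertion follows from that of Lemma \ref{lem:cover}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:field}}\label{pf:field}
\begin{proof}
(a) Rescale $\psi$ so that $c\psi_k\le e_k(\F,L^2)<\psi_k$. Fix $k$, put $\delta=\psi_k$, and let
\[\lambda=\sup_V\beta_k(\delta)/\psi_k .\]
We show that $\lambda$ is bounded below independently of $k$. We may assume $\lambda\le1$. Monotonicity of singular values and \eqref{beta}, with $M=1$ and some $a'>1/2$, give for all $V$ and $l\ge k$
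\[\beta_l(\delta)\le\psi_k\min\big\{\lambda(l/k)^{1/2},\ C(k/l)^{a'}\big\}\le C\lambda^\kappa\psi_k(k/l)^{a''}.\]
Here $\kappa>0$ is so small that $a''=(1-\kappa)a'-\kappa/2>1/2$. For $l<9k$, the second bound in the minimum follows from the first. Lemma \ref{lem:cover} and \eqref{reduce} now give
\[ct^{-\bar a}\psi_k\le e_{C_1tk}(\F,L^2)\le C(\lambda^\kappa+2^{-t})\psi_k\qquad(t\ge1).\]
Taking $t$ to be a large constant shows that $\lambda>c_0$ for a constant $c_0>0$.

Apply Lemma \ref{lem:field}, in a suitable $V$, with $h=c_0\psi_k$ and a fixed $r$ satisfying $r2^{-r}\le\zeta c_0/2$. The map $U/(2r)$ takes values in the compact set $K$. Rounding it to a sufficiently fine finite subset of $K$ gives a $(k,c_0\psi_k/(2r),\zeta)$-field.

Next, let $e_k(\F,L^1)<\epsilon\le\psi_{9k}$. The lower bound on $\lambda$ at index $9k$ and Lemma \ref{lem:L1} give $c_0\psi_{9k}\le C\epsilon\log(2\psi_{9k}/\epsilon)$, so $\epsilon\ge c\psi_k$. If no such $\epsilon$ exists, then $e_k(\F,L^1)\ge\psi_{9k}$. In both cases $e_k(\F,L^p)\ge e_k(\F,L^1)\ge c\psi_k$. The matching upper bound is immediate for $p\le2$ and follows from Theorem \ref{thm:entropy} for $p>2$.

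(b) Take $\delta=1$ and $a'\in(\gamma^*,a)$. We claim that $\sup_V\beta_k(1)>k^{-a'}$ for infinitely many $k$. Otherwise, since $\beta_l(1)\le\sqrt l$, we would have $\beta_l(1)\le Cl^{-a'}$ for all $l$ and $V$. As $a'>1/2$, Lemma \ref{lem:cover} applies with $p=2$, $\rho=Ck^{-a'}$ and $t=\lceil a'\log_2(2k)\rceil$. It gives $e_{C_1tk}(\F,L^2)\le Ck^{-a'}$, which contradicts $a'>\gamma^*$.

For the values of $k$ in the claim, apply Lemma \ref{lem:field} with $h=k^{-a'}$ and $r=O(\log k)$ such that $r2^{-r}\le\zeta h/2$. Divide by $2r$ and round as before. The resulting amplitude $k^{-a'}/(2r)$ exceeds $k^{-a}$ for large $k$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:rates} and Theorem \ref{thm:phase}(a)}\label{pf:rates}

\begin{lemma}\label{lem:lower}
Let $0\le\alpha\le1$, and let $\F\neq\{0\}$ be an invariant model, local if $\alpha>0$. There are $\zeta,c,D_0>0$, with $D_0=1$ if $\alpha=0$, such that the following holds for $D\ge D_0$. If $\F$ carries a $(k,h,\zeta)$-field with $h\le1$ and $nh^{2+\alpha}\le ck$, then $\mathcal R_n\ge ch^{1+\alpha}$.
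\end{lemma}

\begin{proof}
First let $\alpha>0$, and take $\chi,\tau$ from the definition of locality. Averaging over translates of a nonzero member of $\F$ shows that there are $f_1\in\F$ and $c_1,c_2>0$ for which
\[S=\{\chi=c_2\}\cap\{|f_1|\ge c_1\}\]
has measure $v>0$. The sets $S$ and $\tau S$ are disjoint. Write $\sigma_S$ for $\sigma$ conditioned on $S$, put $\zeta=v/10$, and let $F=F(G_E)$ be the field.

We shift $F$ slightly to enforce the noise condition. For each of its finitely many values, let $\pi$ be the law of $-F/f_1$ under $\sigma_S$. The Hardy-Littlewood maximal inequality says that the set of $\xi\in\mathbb R$ with $\sup_{t>0}\pi([\xi-t,\xi+t])/(2t)>\lambda$ has length at most $3/\lambda$. Take $\lambda=2/(\zeta h)$, and choose $\xi\in[-\zeta h,\zeta h]$ outside this set. Then $\widetilde F=F+\xi f_1$ satisfies
\begin{align}\label{anti}
\sigma_S(|\widetilde F|\le t)\le4t/(c_1\zeta h)\qquad(t>0).
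\end{align}
Use the regression function and marginal
\[f=\tfrac13\big(\chi F+\xi\chi f_1+\tau(\chi f_1)\big)\in\F,\qquad\mu=h^\alpha\sigma_S+(1-h^\alpha)\sigma_{\tau S}.\]
The density of $\mu$ is at most $1/v$. On $\tau S$, the function $f$ is nonrandom and $|f|\ge c_1c_2/3$. On $S$, it equals $c_3\widetilde F$, where $c_3=c_2/3$. For $t<c_1c_2/3$, \eqref{anti} and $\alpha\le1$ give
\[\mu(|f|\le t)\le h^\alpha\min\{1,Ct/h\}\le C^\alpha t^\alpha .\]
All three assumptions therefore hold for large $D$. If $\alpha=0$, take instead $S=\X$, $v=c_3=1$, $\zeta=1/10$, $\mu=\sigma$ and $f=\widetilde F=F$.

In both cases, put $Z=hG_E/\sqrt N$, so that $\Ex\|\widetilde F-Z\|_2^2\le4\zeta^2h^2$. Let $P_f$ be the law of one sample, and let $P_0$ be the nonrandom law obtained by setting $f=0$ on $S$. The Kullback-Leibler divergence of a sign with mean $s$ from a fair sign is at most $s^2$. Hence
\[I:=\Ex\,\mathrm{KL}(P_f^n\,\|\,P_0^n)\le2nh^{2+\alpha}/v\le\zeta^2N/2\]
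if $c$ is small.

We use the information bound of \cite{RZ16}. If the sample is drawn from $P_0^n$ independently of $G_E$, then $\langle G_E,\widehat g\mathbf 1_S\rangle$ is conditionally Gaussian with variance at most $1$. Under the true joint law, the Donsker-Varadhan inequality thus bounds its mean by $\inf_{s>0}(I/s+s/2)=\sqrt{2I}$. Consequently, for any classifier $\widehat g$,
\[\Ex\int_S(|\widetilde F|-\widetilde F\widehat g)\,d\sigma\ \ge\ vh\sqrt{2/\pi}-h\sqrt{2I/N}-4\zeta h\ \ge\ vh/4 .\]
By \eqref{excess}, its Bayes excess risk is at least $c_3h^{1+\alpha}/8$.
\end{proof}

For upper bounds we use three standard facts; see \cite[Section 5]{BBL05}. First, for a class of events of VC dimension at most $\mathsf V$, with probability at least $1-e^{-x}$, every event $S$ in the class satisfies
\begin{align}\label{vc}
|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\Lambda/n}+\Lambda/n\big),\qquad\Lambda=\mathsf V\log n+x+1 .
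\end{align}
For a finite class, $\mathsf V\log n$ can be replaced by the logarithm of its size. Applied to the events that one classifier errs and another does not, \eqref{vc} controls the deviation of the empirical risk difference of $g$ and $g'$, with $\mu(g\ne g')$ in place of $P(S)$. Second, Assumption \ref{as1} implies
\begin{align}\label{var}
\mu(g\ne\sgn f)\le C\exc(g)^{\alpha/(1+\alpha)} .
\end{align}
Third, these two facts imply that an empirical risk minimizer over a class $\mathcal G$ of VC dimension at most $\mathsf V\ge1$ satisfies
\begin{align}\label{erm}
\Ex\,\exc(\widehat g)\le C\inf_{g\in\mathcal G}\exc(g)+C(\mathsf V\log n/n)^{(1+\alpha)/(2+\alpha)},
\end{align}
where $\mathsf V\log n$ can be replaced by $\log(2|\mathcal G|)$.

We also need a form of the comparison inequality of \cite{AT07}. Where $\sgn\Phi\ne\sgn f$, we have $|f|\le|f-\Phi|$. Splitting at $|f|=2t$ gives
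\[\exc(\sgn\Phi)\le D(2t)^{1+\alpha}+2D\int(|f-\Phi|-t)_+\,d\sigma .\]
For any $\phi$, use $(s-t)_+\le t^{1-p}s^p$ and $t=\norm{f-\phi}_p^{p/(p+\alpha)}$ to obtain
\begin{align}\label{compare}
\exc(\sgn\Phi)\le C\norm{f-\phi}_p^{p(1+\alpha)/(p+\alpha)}+2D\norm{\phi-\Phi}_1,
\end{align}
with $C$ independent of $p$. In particular, empirical risk minimization over the signs of a covering of $\F$ yields
\begin{align}\label{upper}
\mathcal R_n\le Ce_k(\F,L^p)^{p(1+\alpha)/(p+\alpha)}+C(k/n)^{(1+\alpha)/(2+\alpha)} .
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Minimality of $k_n$ and regularity of $\psi$ give $k_n\asymp nh_n^{2+\alpha}$. By Theorem \ref{thm:field}(a), $\F$ carries a $(k_n,c'h_n,\zeta)$-field for every small enough constant $c'$. Lemma \ref{lem:lower} gives both lower bounds.

The upper bound in (a) is \eqref{upper} with $p=2$ and $k=k_n$. For (b), take $p=2+\log n$. Theorem \ref{thm:entropy} gives $e_{k_n}(\F,L^p)\le C\sqrt p\,h_n$. Since $h_n^{-\alpha/(p+\alpha)}$ is bounded, \eqref{upper} gives the claim.
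\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}(a)]
Let $a>\gamma^*$. Apply Lemma \ref{lem:lower} to the fields from Theorem \ref{thm:field}(b), with $n=\lfloor ck^{1+(2+\alpha)a}\rfloor$. Then $\mathcal R_n\ge cn^{-m_0(a,\alpha)}$ infinitely often. Letting $a\downarrow\gamma^*$ gives $m^*\le m_0(\gamma^*,\alpha)$.

Conversely, if $e_k(\F,L^p)=O(k^{-a})$, optimizing \eqref{upper} over $k$ gives
\begin{align}\label{exponent}
m^*\ge m_0\big(ap/(p+\alpha),\alpha\big).
\end{align}
For $\alpha=0$, take $p=2$ and let $a\uparrow\gamma^*$. For $\alpha>0$ we have $\gamma^*\ge1$, so Theorem \ref{thm:entropy} permits every $p\ge2$ and every $a\in(1-1/p,\gamma^*)$. Let $a\uparrow\gamma^*$ and then $p\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:phase}(b)}\label{pf:sharp}
\begin{proof}
Write $\gamma=\gamma^*$. We first recall the usual bump construction on the circle. In one half, place $k$ disjoint smooth bumps of width $w$ and heights $\pm ch$, each constant on its middle third. Let $\mu$ spread mass $h^\alpha$ evenly over these thirds. Put the remaining mass uniformly on the plateau of a fixed smooth bump in the other half. Assumptions \ref{as1} and \ref{as2} hold for large $D$ if $h^\alpha\le Ckw$. Provided these functions belong to $\F$, Assouad's lemma gives
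\begin{align}\label{assouad}
\mathcal R_n\ge ch^{1+\alpha}\qquad\text{when }nh^{2+\alpha}\le k .
\end{align}

The H\"older ball of smoothness $\gamma$ is a local invariant model, with entropy numbers of order $k^{-\gamma}$ in every $L^p$. Taking $w\asymp1/k$ and $h=k^{-\gamma}$ in \eqref{assouad}, and using \eqref{exponent}, shows that it has $m^*=m_0(\gamma,\alpha)$. It remains to find a second model with a different minimax exponent.

For $0<s<1$ and $q\in\{1,2\}$, consider the local invariant model
\[\mathcal N^s_q=\{f:\ |f|\le1,\ \norm{f(\cdot+t)-f}_q\le|t|^s\text{ for all }t\}.\]
It contains a H\"older ball of smoothness $s$. It also contains the bump functions, for small $c$, when $h(kw)^{1/q}\le Cw^s$. The classical entropy bounds for Besov balls \cite{ET96} give $e_k(\mathcal N_q^s,L^p)=O(k^{-s})$ for $s>1/q-1/p$. Hence $\gamma^*(\mathcal N_2^s)=s$, and $\gamma^*(\mathcal N_1^s)=s$ for $s>1/2$. For $s\le1/2$,
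\[\gamma^*(\mathcal N_1^s)=s/(2-2s).\]
To see this, use $\norm{f-f'}_2^2\le2^{2-p}\norm{f-f'}_p^p$ with $p\uparrow1/(1-s)$ for one inequality. For the other, bumps with $h=1$ and $w\asymp k^{-1/(1-s)}$ give $e^{ck}$ functions separated by $c\sqrt{kw}\asymp k^{-s/(2-2s)}$.

\medskip\noindent\emph{Case 1: $\alpha=0$ and $\gamma<1/2$.}
Let $s=2\gamma/(1+2\gamma)>\gamma$. The model $\mathcal N_1^s$ has exponent $\gamma$, but \eqref{exponent} with $p=1$ gives $m^*\ge m_0(s,0)>m_0(\gamma,0)$.

\medskip\noindent\emph{Case 2: $\alpha>0$ and $\gamma<1$.}
Use $\mathcal N_q^\gamma$, with $q=2$ if $\gamma<1/2$ and $q=1$ otherwise. It has exponent $\gamma$, and $q\gamma<1$. Take $w=h^{(1+\alpha/q)/\gamma}$ and $k\asymp h^\alpha/w$ in \eqref{assouad}. Letting $h\to0$ gives
\[m^*\le\frac{1+\alpha}{2+1/\gamma+\alpha/(q\gamma)}<m_0(\gamma,\alpha).\]

\medskip\noindent\emph{Case 3: $\alpha>1$ and $\gamma\ge1$.}
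Let $d_1=4$ and $d_{j+1}=2^{d_j}$. Let $\mathbb S_j$ be the sphere of radius $\sqrt{d_j}$ in $\mathbb R^{d_j}$. The group $\mathbb Z_2\times\prod_jO(d_j)$ acts transitively on $\X=\{0,1\}\times\prod_j\mathbb S_j$. Let $\F$ consist of the functions
\[f(i,x_1,x_2,\ldots)=\sum_jd_j^{-\gamma}\langle u_{ij},x_j\rangle,\qquad|u_{ij}|\le1 .\]
This is an invariant model because $\sum_jd_j^{-1/2}<1$, and it is local with $\chi=\mathbf 1_{\{i=0\}}$. Volume comparison in each block shows that $\gamma^*(\F)=\gamma$. Under $\sigma$, each $\langle u_{ij},x_j\rangle$ is $1$-subgaussian.

We learn the two halves separately. So fix $i$, omit it from the notation, and restrict all events and losses to that half. In the rest of the proof, $\lesssim$ hides powers of $\log n$. Put $\bar k=n^{1/((2+\alpha)\gamma+1)}$, and fix a small $\varepsilon>0$.

Suppose first that no $d_j$ lies in $[\bar k^{1-\varepsilon},\bar k^{1+\varepsilon}]$. Minimize the empirical risk over half-spaces in the blocks below this interval. Their VC dimension is $O(\bar k^{1-\varepsilon})$, and the omitted blocks have $L^p$ norm $O(\sqrt p\,\bar k^{-\gamma(1+\varepsilon)})$. By \eqref{erm} and \eqref{compare}, the expected excess risk is $\lesssim n^{-m_0-c\varepsilon}$.

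Otherwise let $k=d_j$ lie in the interval, and put
\[h=k^{-\gamma},\qquad t_0=hk^{-1/(4\alpha)},\qquad t_1=2h\log n,\qquad\Delta=ht_0^{\alpha-1}=h^\alpha k^{-(\alpha-1)/(4\alpha)} .\]
Write $x=x_j$, and let $z$ collect the other coordinates. The earlier blocks have total dimension $O(\log k)$, and the later blocks are uniformly $O(2^{-k/2})$. So $f$ is uniformly within $1/n$ of a function $\phi_0$ of the form
\[\phi=b(z)+h\langle u,x\rangle,\qquad b\in\mathcal B,\quad u\in\mathbb Q^k,\quad|u|\le1,\]
where $\mathcal B$ is a fixed set with $\log|\mathcal B|=O(\log^2n)$.

Call $\phi$ \emph{admissible} if $P_n(|\phi|\le t)\le2D(2t)^\alpha$ for $t\in\{t_0,t_1\}$. Let $\widehat g$ minimize the empirical risk over signs of admissible functions, with any default if there are none. The relevant VC dimensions are $\lesssim k$, and $k/n=h^{2+\alpha}k^{O(\varepsilon)}$ is polynomially smaller than $t_0^\alpha=h^\alpha k^{-1/4}$. By \eqref{vc}, with probability $1-O(1/n)$, the function $\phi_0$ is admissible and every admissible $\phi$ satisfies
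\begin{align}\label{gap}
\mu(|\phi|\le t)\le Ct^\alpha\qquad(t\in\{t_0,t_1\}).
\end{align}

We claim that there is a class $\mathcal G$, depending on $\mu$ but not on the sample and of VC dimension $\lesssim\sqrt k$, such that every $\phi$ satisfying \eqref{gap} has some $g\in\mathcal G$ with
\begin{align}\label{near}
\mu(\sgn\phi\ne g)\lesssim\Delta .
\end{align}
For each $b$ we construct a subspace $W_b\subset\mathbb R^k$ of dimension $\lesssim\sqrt k$. The class $\mathcal G$ consists of all $\sgn(b+\langle y,x\rangle)$ with $y\in W_b$. The approximant to $\sgn\phi$ is $g=\sgn H$, where $H=b+h\langle P_{W_b}u,x\rangle$.

Let $S=\{|b|\le h\log n\}$. By the subgaussian tail bound and Assumption \ref{as2}, the signs of $\phi$ and $H$ agree outside $S$, except on a set of measure $O(1/n)$. The same tail bound and \eqref{gap} give $\mu(S)\lesssim h^\alpha$. If $\mu(S)\le1/n$, take $W_b=\{0\}$.

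Otherwise $\nu=\mu(\cdot|S)$ has density at most $Dn$. For a subspace $W$, let $J(W)$ be the Kullback-Leibler divergence of the law of $(z,P_Wx)$ under $\nu$ from its law under $\sigma$. Then $0\le J(W)\le\log(Dn)$. Starting from $\{0\}$, add a direction whenever this increases $J$ by more than $k^{-1/2}$. The process stops at a space $W_b$ of dimension at most $\sqrt k\log(Dn)$.

Put $Z=\phi-H=h\langle u-P_{W_b}u,x\rangle$. Let $\nu'$ be the law of $(z,P_{W_b}x,Z)$ obtained by drawing the first two entries from $\nu$ and then $Z$ from its conditional law under $\sigma$. By the chain rule and Pinsker's inequality, $\nu'$ is within total variation $k^{-1/4}$ of the law of this triple under $\nu$.

Under $\nu'$, the variable $Z$ is conditionally a multiple of a coordinate of a uniform point on a high-dimensional sphere. It is therefore symmetric and log-concave, with variance at most $2h^2$. If it vanishes, there is no sign change. Otherwise, log-concavity of its tail, then unimodality and Chebyshev's inequality, give for every $s\ge0$
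\[P(s\le Z\le s+t_0)\ge P(Z\ge s)\,P(|Z|\le t_0)\ge c\,(t_0/h)\,P(Z\ge s).\]
Taking $s=|H|$ yields $\nu'(\sgn\phi\ne\sgn H)\le C(h/t_0)\,\nu'(|\phi|\le t_0)$. Returning to $\mu$,
\[\mu(\sgn\phi\ne\sgn H)\lesssim(h/t_0)\big(t_0^\alpha+h^\alpha k^{-1/4}\big)=2\Delta .\]
This proves \eqref{near}.

Let $g\in\mathcal G$ approximate $\widehat g$, and let $g_0=\sgn\phi_0$. Then $\exc(g_0)\le1/n$ and $\mu(g_0\ne\sgn f)\le D/n$. The empirical risk of $\widehat g$ is at most that of $g_0$. Apply \eqref{vc} to the pair $(\widehat g,g)$ with dimension $\lesssim k$, and to the pair $(g,g_0)$ with dimension $\lesssim\sqrt k$. Together with \eqref{var}, this gives, with probability $1-O(1/n)$,
\[\exc(\widehat g)\lesssim\sqrt{k\Delta/n}+k/n+\sqrt{\sqrt k\,\exc(\widehat g)^{\alpha/(1+\alpha)}/n}.\]
Consequently,
\[\Ex\,\exc(\widehat g)\lesssim\sqrt{k\Delta/n}+k/n+(\sqrt k/n)^{(1+\alpha)/(2+\alpha)} .\]
When $k=\bar k$, we have $k/n=h^{2+\alpha}$, and each term is smaller than $h^{1+\alpha}=n^{-m_0}$ by a fixed power of $n$. For the first term this uses $\alpha>1$. The same holds throughout the interval if $\varepsilon$ is small. Hence $m^*>m_0(\gamma,\alpha)$.
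\end{proof}

\subsection{Proof of Theorem \ref{thm:nn}}\label{pf:nn}
\begin{proof}
(a) After deleting unused neurons, the networks in $\mathcal{NN}(M)$ have $M^{O(M)}$ connection patterns. A pattern with $L$ layers gives VC dimension $O(ML\log M)$ \cite{BHLM19}. The union therefore has VC dimension $M^{1+o(1)}$. By \eqref{erm} and \eqref{compare},
\[\Ex\,\exc(\widehat g)\le M_n^{-\gamma^*p(1+\alpha)/(p+\alpha)+o(1)}+\big(M_n^{1+o(1)}/n\big)^{(1+\alpha)/(2+\alpha)}\]
for each permitted $p$. Take $p=2$ if $\alpha=0$, and arbitrarily large $p$ otherwise. This gives $n^{-m_0+o(1)}$, and $m_0=m^*$ by Theorem \ref{thm:phase}(a).

(b) The covering in \eqref{upper} can be chosen with centers in $\F$, at the cost of a constant factor in its radius. Since $\gamma_{\mathcal N}(\F,2)>0$, each center $\phi$ is within $L^1$ distance $1/n$ of a network $\Phi$ with $n^{O(1)}$ weights. By \eqref{compare}, replacing the centers by these networks adds $O(1/n)$ to \eqref{upper}, which is absorbed by its second term.
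\end{proof}

\end{document}
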